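# Covert Entanglement Generation and Quantum Communication over Finite-Dimensional Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the covert entanglement-generation capacity of every finite-dimensional quantum channel, in the keyless model with vanishing error, a pure innocent input, and a warden who holds the channel's environment. The formula is multi-letter. The same capacity is attained by codes that transmit and hide an arbitrary quantum state, which proves a conjecture of Kimelfeld, Bash and Pereg. For isometric encoders, a single-letter convex program gives the optimal number of EPR pairs to leading order, whatever its growth in the blocklength $n$. This program is optimal among all encoders when the complementary channel has zero quantum capacity. Under a regularity condition, we evaluate the constant of the $\sqrt n$ law for isometric encoders, and that of a $\sqrt n\log n$ law for all encoders. Two qubit examples show that the previously published single-letter formula, although achievable, is not the capacity in general.

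## I. Introduction

Covert communication aims to hide the fact that a channel is being used. For classical messages, the usual outcome is a square root law: on the order of $\sqrt n$ bits can be hidden in $n$ channel uses [2]–[6]. Larger throughputs are possible when the receiver has a support advantage [4], [5], when the innocent output can be imitated [3], [7], or, for some channels, when entanglement is shared [8].

Less is known about quantum information. Anderson et al. gave achievable rates for general channels [9] and studied entanglement generation over bosonic channels [10], in both cases with a secret key. The closest work is by Kimelfeld, Bash and Pereg [1]. In their model, Alice either sends an innocent state $|0\rangle^{\otimes n}$ or distributes entanglement to Bob without a key, and the warden, Willie, observes the channel's environment. For a qubit input, under support conditions at both receivers, they state that the capacity is

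$$
\frac{[D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)]_+}{\sqrt{\tfrac12\chi^2(\omega_1\|\omega_0)}},\tag{1}
$$

where $\sigma_x$ and $\omega_x$ are Bob's and Willie's outputs for the input $|x\rangle$. They conjecture that the covert quantum capacity equals the entanglement-generation capacity. They also expect a $\sqrt n\log n$ law when Bob's support condition fails.

We study the same model in arbitrary finite dimension.

- Theorem 1 gives a multi-letter capacity formula with no support conditions, and proves the conjecture.
- Theorem 2 gives a single-letter formula for the throughput of isometric encoders over every channel. It holds for all encoders if the channel is more capable, for example degradable.
- Theorem 3 evaluates this formula for regular channels. It also establishes the $\sqrt n\log n$ law for them, with its exact constant and for all encoders.

These results also correct (1). The converse in [1] compares an entanglement code with a secrecy code whose codewords are basis strings $|x^n\rangle$. A general encoder may use superpositions and mixtures of such strings, and both can help. We give two qubit channels that meet all the hypotheses of [1]. For the first, the throughput is linear in $n$. For the second, (1) is zero and the capacity is positive.

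Our approach uses decoupling in place of secrecy codes. The reason for single-letterization is that covertness fixes Willie's entropy, up to a constant, as a linear function of the input. The form of Theorem 2 follows the classical-message results of [3], [6]. The numerator of (1) also appears in the quantum capacity per unit cost of degradable channels [11]. The factor $\log n$ comes from the entropic singularity studied in [12], [13].

Section II gives basic definitions, and Section III presents the model, theorems and examples. Sections IV–VI contain the proofs, and Section VII concludes.

## II. Basic Definitions

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $H$ for entropy, $h_2$ for binary entropy, $D$ for relative entropy, $F$ for squared fidelity, and $\|\cdot\|_p$ for Schatten norms. The coherent information is $I(R\rangle B)=H(B)-H(RB)$. The maximally entangled and maximally mixed states are $\Phi$ and $\pi$. For a vector $\psi$, not necessarily normalized, $\psi_B$ is the reduction of $|\psi\rangle\langle\psi|$ to $B$. Standard facts used without reference can be found in [14].

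For a state $\omega>0$ and Hermitian $X,Y$, define the Bogoliubov–Kubo–Mori inner product

$$
\langle X,Y\rangle_\omega=\frac{d}{dt}\operatorname{Tr}[Y\log(\omega+tX)]\Big|_{t=0}.\tag{2}
$$

Its norm gives the divergence in (1): $\chi^2(\rho\|\omega)=\|\rho-\omega\|_\omega^2$. By Taylor expansion,

$$
D(\rho\|\omega)=\tfrac12\|\rho-\omega\|_\omega^2+O(\|\rho-\omega\|_\omega^3).\tag{3}
$$

Additivity of the logarithm on tensor products gives

$$
\langle X\otimes\omega',Y\rangle_{\omega\otimes\omega'}=\langle X,\operatorname{Tr}_2Y\rangle_\omega .\tag{4}
$$

## III. Covert Entanglement Generation

### A. Channel Model

An isometry $V:A\to BW$ defines Bob's channel $\mathcal N$ and Willie's channel $\mathcal N^c$. The innocent input $|0\rangle$ produces $\sigma_0$ and $\omega_0$.

Let $A_0$ be the subspace that $V$ maps into $B\otimes\operatorname{supp}\omega_0$. If Willie's $n$-letter output has finite divergence from $\omega_0^{\otimes n}$, then every input marginal is supported on $A_0$, so the input is supported on $A_0^{\otimes n}$. We therefore replace $A$ by $A_0$ and $W$ by $\operatorname{supp}\omega_0$. **From now on $\omega_0>0$**, with no loss of generality, and all conditions refer to this restricted channel.

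An input $\tau_{RA^k}$ and its channel outputs are denoted by the same letter. Put $I_c(\tau)=H(B^k)_\tau-H(W^k)_\tau$ and

$$
D_B(\tau)=D(\tau_{B^k}\|\sigma_0^{\otimes k}),\quad
D_W(\tau)=D(\tau_{W^k}\|\omega_0^{\otimes k}),\quad
\Delta(\tau)=\sum_{i=1}^k(\tau_{W_i}-\omega_0).\tag{5}
$$

Following Watanabe [15], the channel is *more capable* if $I_c(\tau)\ge0$ for all $k$ and $\tau$. Equivalently, $\mathcal N^c$ has zero quantum capacity. Degradable channels are more capable.

### B. Coding Definitions

*Definition 1.* A $(T,n,\varepsilon,\delta)$ *entanglement-generation code* consists of channels $\mathcal F_{M\to A^n}$ and $\mathcal D_{B^n\to\hat M}$, with $\dim M=\dim\hat M=T$, such that the input $\Psi_{RM}=\Phi_{RM}$ gives

$$
F(\tau_{R\hat M},\Psi)\ge1-\varepsilon,\qquad D_W(\tau)\le\delta.\tag{6}
$$

It is a *quantum code* if both conditions hold for every pure input $\Psi_{RM}$. It is *isometric* if $\mathcal F$ is.

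*Definition 2.* A rate $L$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code has $\log T\ge L\sqrt{n\delta}$. The suprema of achievable rates for the two kinds of code are $C_{\rm EG}$ and $C_{\rm Q}$.

The definition of $C_{\rm EG}$ is that of [1], and $C_{\rm Q}\le C_{\rm EG}$. The next definition covers other growth rates.

*Definition 3.* Fix $\delta>0$. A class of encoders has *throughput* $f(n)$ if both of the following hold.

1. Some sequence of quantum codes in the class has $\varepsilon_n\to0$ and $\log T\ge(1-o(1))f(n)$.
2. Every sequence of entanglement-generation codes in the class with $\varepsilon_n\to0$ has $\log T\le(1+o(1))f(n)+O(1)$.

### C. Capacity Theorems

Call a possibly mixed state $\tau_{RA^k}$ *admissible* if $I(R\rangle B^k)_\tau>0$ and $D_B(\tau)>D_W(\tau)$. The value $D_B=\infty$ is allowed.

**Theorem 1.** *For every channel,*

$$
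C_{\rm Q}=C_{\rm EG}=\sup_{k\ge1}\ \sup_{\tau\text{ admissible}}\frac{\sqrt2\,I(R\rangle B^k)_\tau}{\|\Delta(\tau)\|_{\omega_0}},\tag{7}
$$

*where an empty supremum is $0$ and a zero denominator gives $\infty$.*

The proof is given in Section IV.

*Remark 1.* It follows that $C_{\rm EG}>0$ if and only if $\mathcal N$ has positive ordinary quantum capacity and $D_B(\rho)>D_W(\rho)$ for some block input $\rho$. An admissible state witnesses both conditions. Conversely, if $\psi$ has positive coherent information, then $\psi\otimes\rho^{\otimes j}$ is admissible for large $j$.

For states $\rho$ on a single input system, define

$$
G(\rho)=H(\mathcal N(\rho))+\operatorname{Tr}[\mathcal N^c(\rho)\log\omega_0]=I_c(\rho)-D_W(\rho),\tag{8}
$$

$$
\Gamma(r)=\max\{G(\rho):\|\mathcal N^c(\rho)-\omega_0\|_{\omega_0}\le r\}.\tag{9}
$$

The function $G$ is concave and vanishes at $|0\rangle\langle0|$. Hence (9) is a convex program, and $\Gamma$ is nonnegative, nondecreasing and concave. In particular, $\Gamma(tr)\le t\Gamma(r)$ for $t\ge1$.

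**Theorem 2.** *For every channel and every $\delta>0$, isometric encoders have throughput*

$$
n\,\Gamma\big(\sqrt{2\delta/n}\big).
$$

*If the channel is more capable, the class of all encoders has the same throughput.*

The proof is given in Section V.

To evaluate $\Gamma$, let $P=\mathbb 1-|0\rangle\langle0|$, let $\Pi^\perp$ project onto $\ker\sigma_0$, and set $\log\sigma_0=0$ on this kernel. Define

$$
K=V^\dagger(\mathbb 1\otimes\log\omega_0-\log\sigma_0\otimes\mathbb 1)V,\qquad
\Lambda=V^\dagger(\Pi^\perp\otimes\mathbb 1)V.\tag{10}
$$

The Schmidt decomposition of $V|0\rangle$ shows that $K|0\rangle=\Lambda|0\rangle=0$. Bob's support condition is $\Lambda=0$, and under it

$$
G(\rho)=\operatorname{Tr}[K\rho]-D_B(\rho).\tag{11}
$$

For $\xi=P\xi P\ge0$ and vectors $v\perp|0\rangle$, put

$$
\Theta(\xi,v)=\xi-(\operatorname{Tr}\xi)|0\rangle\langle0|+|v\rangle\langle0|+|0\rangle\langle v|,\qquad
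q(\xi)=\min_v\|\mathcal N^c(\Theta(\xi,v))\|_{\omega_0}.\tag{12}
$$

The function $q$ is a distance to a linear subspace, so it is continuous and positively homogeneous. Every $\rho-|0\rangle\langle0|$ has the form $\Theta(P\rho P,v)$, and therefore

$$
q(P\rho P)\le\|\mathcal N^c(\rho)-\omega_0\|_{\omega_0}.\tag{13}
$$

Call the channel *regular* if $\dim A\ge2$ and $q(\xi)>0$ for every state $\xi=P\xi P$. The maxima below are over these states.

**Theorem 3.** *Let the channel be regular, and fix $\delta>0$.*

*(a) If $\Lambda=0$, isometric encoders have throughput $C_{\rm iso}\sqrt{n\delta}$, where*

$$
C_{\rm iso}=\max_\xi\frac{\sqrt2\,[\operatorname{Tr}K\xi]_+}{q(\xi)}.\tag{14}
$$

*Moreover, $C_{\rm iso}\le C_{\rm EG}<\infty$, and $C_{\rm EG}=C_{\rm iso}$ if the channel is more capable.*

*(b) If $\Lambda\ne0$, both isometric encoders and the class of all encoders have throughput*

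$$
\sqrt{n\delta/2}\,\log n\cdot\max_\xi\frac{\operatorname{Tr}\Lambda\xi}{q(\xi)}.\tag{15}
$$

The proof is given in Section VI.

*Remark 2.* For a qubit input, $\xi=|1\rangle\langle1|$ and $H(\sigma_1)=H(\omega_1)$. With $X=\mathcal N^c(|1\rangle\langle0|)$, formula (14) becomes

$$
C_{\rm iso}=\frac{[D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)]_+}{\sqrt{\tfrac12\min_{c\in\mathbb C}\|\omega_1-\omega_0+cX+\bar cX^\dagger\|^2_{\omega_0}}}.\tag{16}
$$

The choice $c=0$ gives (1). When the numerator is positive, (16) is strictly larger unless $c=0$ is a minimizer. A small coherent displacement thus cancels part of Willie's signal at no first-order cost.

### D. Examples

*1) Dephasing channel.* Let $V|e_x\rangle=|e_x\rangle_B|g_x\rangle_W$ for an orthonormal basis $\{e_0,e_1\}$ and unit vectors with $0<|\langle g_0|g_1\rangle|<1$. Take $|0\rangle=\sqrt{1-p}\,|e_0\rangle+\sqrt p\,|e_1\rangle$, with $0<p<\frac12$. The states $\sigma_0,\omega_0$ have full rank and $\omega_1\ne\omega_0$. So the hypotheses of [1] hold, and (1) is finite.

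Willie's output is determined by, and determines, the diagonal of the input in the basis $\{e_x\}$. Among inputs producing $\omega_0$, Bob's entropy is largest at $\operatorname{diag}(1-p,p)$. Hence $\Gamma(0)=h_2(p)-H(\omega_0)$, which is positive because $g_0,g_1$ are not orthogonal. By compactness, $\Gamma(r)\to\Gamma(0)$ as $r\to0$. The channel is degradable, so all encoders have throughput $n[h_2(p)-H(\omega_0)]$, and $C_{\rm EG}=\infty$.

*2) Flagged excitation channel.* The excitation channel of [1] is

$$
V_\gamma|0\rangle=\sqrt{1-\gamma}\,|00\rangle+\sqrt\gamma\,|11\rangle,\qquad V_\gamma|1\rangle=|1\rangle_B|0\rangle_W.
$$

Here $\omega_0,\omega_1$ are diagonal and $X$ is off-diagonal, so $c=0$ is optimal in (16). For $0<\gamma<\frac12$ the channel is degradable, and Theorem 3 confirms the value found in [1].

Now draw $\gamma\in\{\frac13,\frac45,\frac1{65}\}$ with probabilities $\frac{34}{55},\frac{20}{55},\frac1{55}$, and give a copy of the choice to Bob and to Willie. This qubit channel is regular and meets the hypotheses of [1]. The ratio $t=(1-\gamma)/\gamma$ takes the values $2,\frac14,64$, and

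$$
D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)=\mathbb E\log t=\tfrac{34-40+6}{55}\log2=0 .
$$

Thus (1) vanishes, $K=0$, and $\Gamma\equiv0$ by (11). Isometric codes generate only $O(1)$ EPR pairs.

The input $\operatorname{diag}(u,1-u)$ has coherent information $i(u)=\mathbb E[h_2((1-\gamma)u)-h_2(\gamma u)]$. As $u\to0$,

$$
i(u)=\mathbb E[1-2\gamma]\,u\log(1/u)+O(u),\qquad 55\,\mathbb E[1-2\gamma]=\tfrac{59}{195}>0 .
$$

At the other end, $i(1)=0$, $i'(1)=-\mathbb E\log t=0$, and

$$
i''(1)=-\mathbb E[t-1/t]=-\tfrac1{55}\big(40-\tfrac1{64}\big)<0 .
$$

So $I_c$ takes both signs. By (8) and (11), $D_B-D_W=-I_c$. Remark 1 and Theorem 3(a) give $0<C_{\rm EG}<\infty$. Allowing Alice to discard a private system raises the throughput from $O(1)$ to order $\sqrt n$.

*3) Intermediate growth.* This example adapts Sturm's chain of semidefinite constraints [16]. Let $d\ge2$, and let $A$ have basis $|0\rangle,\dots,|d\rangle$. Put

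$$
O_d=|d\rangle\langle d|,\qquad O_i=|i\rangle\langle i|-|0\rangle\langle i+1|-|i+1\rangle\langle0|\quad(1\le i<d).
$$

Let $M_{i,\pm}=(\mathbb 1\pm O_i/2)/(2d)$ and $V=\sum_y\sqrt{M_y}\otimes|y\rangle\otimes|y\rangle_W$. Bob holds the post-measurement state and the outcome, so the channel is degradable. The state $\omega_0$ is uniform, and

$$
\|\mathcal N^c(\rho)-\omega_0\|^2_{\omega_0}=\frac1{4d}\sum_i(\operatorname{Tr}O_i\rho)^2 .
$$

Feasibility in (9) implies $\rho_{dd}=O(r)$ and $\rho_{ii}\le2\sqrt{\rho_{i+1,i+1}}+O(r)$. With $\kappa=2^{1-d}$, we get $\operatorname{Tr}P\rho=O(r^\kappa)$. Hence $G(\rho)\le H(\rho)=O(r^\kappa\log(1/r))$.

For a lower bound, take $\rho=|u\rangle\langle u|+\beta|1\rangle\langle1|$ with

$$
u_1=0,\quad u_d=\sqrt r,\quad u_i=\sqrt{2u_0u_{i+1}}\ \ (2\le i<d),\quad\beta=2u_0u_2 ,
$$

where $u_0=1-o(1)$ is fixed by normalization. Then $\operatorname{Tr}O_i\rho=0$ for $i<d$, the state is feasible, and $\beta\asymp r^\kappa$.

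Since $\frac1{4d}\le M_y\le\frac3{4d}$, each post-measurement state has rank two, with smaller nonzero eigenvalue at least $\beta/3$. The coherent information is their average entropy, so $G(\rho)\ge h_2(\beta/3)-O(r^2)$. By Theorem 2, the throughput of all encoders is of order

$$
n^{1-2^{-d}}\log n .
$$

## IV. Proof of Theorem 1 (Covert Capacity)

We hide the positions of a quantum code with a sparse classical code. The condition $D_B>D_W$ lets Bob recover these positions while Willie's state stays close to an i.i.d. state.

### A. Analytic Tools

*1) Decoupling.* The next lemma is a variant of Gaussian random coding [17] and one-shot decoupling [18]. It truncates the difference of two log-likelihoods, which will matter in Section V.

**Lemma 4.** *Let $\psi_{SBF}$ be a unit vector, and let $\eta_F>0$ be a state with $\nu$ distinct eigenvalues. Let $\mathbf z$ be the outcome of measuring $\log\eta_F-\log\psi_B$ in $\psi$. Fix a purification $\theta_{B'F}$ of $\psi_F$ with $\dim B'\ge\dim B$. Let $\mathbf X:S\to R$, where $\dim R=T$, have independent circular complex Gaussian entries of variance $1/T$. Then there are isometries $U:B\to\hat MB'$, depending on $\mathbf X$, such that for every $a$,*

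$$
\mathbb E\|U\mathbf X\psi-\Phi_{R\hat M}\otimes\theta\|^2\le4\sqrt{\Pr(\mathbf z<a)}+\sqrt{T\nu e^{-a}}.\tag{17}
$$

*Proof.* For any vector $\varphi$ and any operator $Y$ on $SF$, the Gaussian moment formulas give

$$
\mathbb E\|\mathbf X\varphi\|^2=\|\varphi\|^2,\qquad
\mathbb E\|\mathbf XY\mathbf X^\dagger-\pi_R\otimes\operatorname{Tr}_SY\|_2^2=\|Y\|_2^2.\tag{18}
$$

Write $\eta=\sum_\lambda\lambda\Pi_\lambda$. Let $Q_\lambda$ project onto the eigenspaces of $\psi_B$ with eigenvalue at most $e^{-a}\lambda$, and put $\tilde\psi=\sum_\lambda(Q_\lambda\otimes\Pi_\lambda)\psi$. Then $\|\psi-\tilde\psi\|^2=\Pr(\mathbf z<a)=:p$.

We use $\big\||\varphi\rangle\langle\varphi|-|\varphi'\rangle\langle\varphi'|\big\|_1\le\|\varphi-\varphi'\|(\|\varphi\|+\|\varphi'\|)$. Together with Cauchy–Schwarz and (18), it gives

$$
\mathbb E\|(\mathbf X\psi)_{RF}-\pi_R\otimes\psi_F\|_1\le4\sqrt p+\mathbb E\|(\mathbf X\tilde\psi)_{RF}-\pi_R\otimes\tilde\psi_F\|_1 .
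$$

Hölder's inequality gives $\|Y\|_1\le\sqrt T\|\eta^{-1/4}Y\eta^{-1/4}\|_2$ on $RF$. By (18), the last expectation is therefore at most

$$
\sqrt T\,\|(\eta^{-1/4}\tilde\psi)_{SF}\|_2=\sqrt T\,\|(\eta^{-1/4}\tilde\psi)_B\|_2\le\sqrt T\sum_\lambda\lambda^{-1/2}\|\beta_\lambda\|_2 ,
$$

where $\beta_\lambda=Q_\lambda(\Pi_\lambda\psi)_BQ_\lambda$. We have $0\le\beta_\lambda\le Q_\lambda\psi_BQ_\lambda\le e^{-a}\lambda$, so $\|\beta_\lambda\|_2^2\le e^{-a}\lambda\operatorname{Tr}\beta_\lambda$. Since $\sum_\lambda\operatorname{Tr}\beta_\lambda\le1$, the displayed quantity is at most $\sqrt{T\nu e^{-a}}$.

Finally, let $Y=(\mathbf X\psi)_{RF}$ and $Y'=\pi_R\otimes\psi_F$. By Uhlmann's theorem, the smallest squared distance in (17) over $U$ is

$$
\operatorname{Tr}Y+\operatorname{Tr}Y'-2\|\sqrt Y\sqrt{Y'}\|_1\le\|\sqrt Y-\sqrt{Y'}\|_2^2\le\|Y-Y'\|_1 .
$$

The last step is the Powers–Størmer inequality. ∎

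*2) Code conversion.* We pass to a subspace of half the dimension, as in [19]. Doing so at the level of isometries also controls Willie's state for every input.

**Lemma 5.** *Let $\varphi_{RA^nE}$ be any vector, with $\dim R=T$. Suppose that an isometry $U:B^n\to\hat MB'$ and a unit vector $\theta_{B'W^nE}$ satisfy*

$$
\|UV^{\otimes n}\varphi-\Phi_{R\hat M}\otimes\theta\|^2\le\epsilon=o(n^{-2}).
$$

*For large $n$, there is a quantum code of dimension at least $T/2$ and error at most $8\epsilon$ such that, uniformly over inputs,*

$$
D_W(\tau)\le D(\theta_{W^n}\|\omega_0^{\otimes n})+o(1).
$$

*The code is isometric if $E$ is trivial.*

*Proof.* Write $\varphi=(\mathbb 1_R\otimes L)\Phi_{RM}$ for a linear map $L:M\to A^nE$. The hypothesis says that $\|UV^{\otimes n}L-\mathbb 1\otimes|\theta\rangle\|_2^2\le T\epsilon$. By the singular value decomposition, this difference has operator norm at most $\sqrt{2\epsilon}$ on a subspace $M'$ of dimension at least $T/2$.

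The singular values of $L|_{M'}$ are then within $\sqrt{2\epsilon}$ of $1$. Its polar isometry $\tilde L$ consequently satisfies

$$
\|UV^{\otimes n}\tilde L-\mathbb 1_{M'}\otimes|\theta\rangle\|_\infty\le\sqrt{8\epsilon}.
$$

Alice applies $\tilde L$ and discards $E$. Bob applies $U$, discards $B'$, and applies any channel $\hat M\to M'$ that fixes states on $M'$. For every input, the fidelity is at least $1-8\epsilon$ and $t:=\|\tau_{W^n}-\theta_{W^n}\|_1\le2\sqrt{8\epsilon}$.

We have $\|\log\omega_0^{\otimes n}\|_\infty=O(n)$. By the Fannes–Audenaert inequality, the two divergences differ by at most $O(nt)+h_2(t/2)=o(1)$. ∎

*3) Packing and resolvability.* We quote two bounds of Hayashi.

**Lemma 6** ([20]; [21, Lemma 9.2]). *Consider a classical-quantum channel with outputs $\hat\sigma_x,\hat\omega_x$, and let $\hat\sigma_p,\hat\omega_p$ be their averages under a distribution $p$. Draw $J$ codewords independently from $p^{\otimes N}$, and let $0<s<1$. With a suitable decoder, Bob's expected average error is at most*

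$$
4J^s\Big(\sum_xp(x)\operatorname{Tr}\hat\sigma_x^{1-s}\hat\sigma_p^s\Big)^N.\tag{19}
$$

*For every real $\beta$, the expected trace-norm distance between Willie's codebook-averaged state and $\hat\omega_p^{\otimes N}$ is at most*

$$
4\Big[e^{-s\beta}\Big(\sum_xp(x)\operatorname{Tr}\hat\omega_x^{1+s}\hat\omega_p^{-s}\Big)^N\Big]^{1/2}+\sqrt{\nu e^\beta/J},\tag{20}
$$

*where $\nu$ is the number of distinct eigenvalues of $\hat\omega_p^{\otimes N}$.*

*4) Converse bounds.*

**Lemma 7.** *Fix $\delta$. For an entanglement-generation code, let $\mathbf y$ be the outcome of measuring $R$ in an orthonormal basis. Then*

$$
(1-2\varepsilon)\log T-\log2\le I(R\rangle B^n)\le I(\mathbf y;B^n)-I(\mathbf y;W^n),\tag{21}
$$

$$
\|\Delta(\tau)\|_{\omega_0}\le(1+o(1))\sqrt{2n\delta}.\tag{22}
$$

*Proof.* Decoding and isotropic twirling do not increase coherent information. After twirling, $H(\hat M)=\log T$ and $H(R\hat M)\le\log2+2\varepsilon\log T$. This gives the first inequality.

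For the second, purify $\tau_{RA^n}$ by $E$. Given $\mathbf y$, the state of $B^nW^nE$ is pure, so $I(R\rangle B^n)=I(\mathbf y;B^n)-I(\mathbf y;W^nE)$. Discarding $E$ can only increase the right-hand side.

Superadditivity with respect to a product reference and convexity give $nD(\omega_0+\Delta(\tau)/n\|\omega_0)\le\delta$. Pinsker's inequality and (3) now give (22). ∎

### B. Achievability Proof

Fix $\delta>0$, $\zeta\in(0,\frac12)$, an admissible $\tau_{SA^k}$ with purification $\phi_{SA^kE}$, and a number $b>\|\Delta(\tau)\|_{\omega_0}$. Write $I=I(S\rangle B^k)_\tau$.

*1) Frames.* A frame consists of $\ell\ge k$ channel uses. The idle symbol $0$ sends $|0\rangle^{\otimes\ell}$. An active symbol is an injection $x:\{1,\dots,k\}\to\{1,\dots,\ell\}$. It sends $\tau_{A^k}$ at positions $x(1),\dots,x(k)$ and $|0\rangle$ elsewhere. Denote the frame outputs by $\hat\sigma_x,\hat\omega_x$, and let $\bar\omega$ be the uniform average of $\hat\omega_x$ over active symbols.

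Take independent uniform injections $x,x'$. Applying (4) twice shows that $\langle\hat\omega_x-\hat\omega_0,\hat\omega_{x'}-\hat\omega_0\rangle_{\hat\omega_0}$ equals the inner product of the two marginals on the common positions. There are three cases.

- With no common position, the inner product is zero.
- With the single coincidence $x(i)=x'(i')$, it is $\langle\tau_{W_i}-\omega_0,\tau_{W_{i'}}-\omega_0\rangle_{\omega_0}$. For each $(i,i')$, this case has probability $1/\ell+O(\ell^{-2})$.
- Several coincidences have probability $O(\ell^{-2})$. By Cauchy–Schwarz, the inner product is then bounded in absolute value by $\chi^2(\tau_{W^k}\|\omega_0^{\otimes k})$.

Therefore

$$
\chi^2(\bar\omega\|\hat\omega_0)=\|\Delta(\tau)\|^2_{\omega_0}/\ell+O(\ell^{-2}).\tag{23}
$$

Fix $\ell$, independent of $n$, so that this is less than $b^2/\ell$.

Use $N=\lfloor n/\ell\rfloor$ frames and leave any remaining channel uses idle. Let $p$ choose a uniform active symbol with probability $\alpha=\sqrt{2\delta\ell/N}/b$, and the idle symbol otherwise. By (3),

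$$
\lim_{n\to\infty}ND(\hat\omega_p\|\hat\omega_0)<\delta,\qquad N\alpha\sim\sqrt{2n\delta}/b.\tag{24}
$$

*2) Position code.* Choose $D_W(\tau)<\varrho'<\varrho<D_B(\tau)$. Apply Lemma 6 with $J=\lceil e^{\varrho N\alpha}\rceil$ and $\beta=\varrho'N\alpha$.

For fixed $s$, the sum in (19) is at most

$$
1-\alpha\big(1-\operatorname{Tr}[\tau_{B^k}^{1-s}(\sigma_0^{\otimes k})^s]\big)+o(\alpha).
$$

Here we used Hölder's inequality for the idle symbol and continuity for the others. The sum in (20) equals

$$
1+\alpha\big(\operatorname{Tr}[\tau_{W^k}^{1+s}(\omega_0^{\otimes k})^{-s}]-1\big)+O(\alpha^2),
$$

because $\operatorname{Tr}\hat\omega_0^{1+s}\hat\omega_p^{-s}$ has derivative $-s\operatorname{Tr}(\bar\omega-\hat\omega_0)=0$ at $\alpha=0$.

After division by $s$, the two expressions in parentheses tend to $D_B(\tau)$ and $D_W(\tau)$ as $s\to0$. Also, $\nu$ is polynomial in $n$. A small fixed $s$ thus makes both (19) and (20) at most $e^{-\Omega(\sqrt n)}$.

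Let $m=\lfloor(1-\zeta)N\alpha\rfloor$. By the Chernoff bound, the expected fraction of codewords with fewer than $m$ active frames is $e^{-\Omega(\sqrt n)}$. Choose a codebook for which all three quantities are this small, and delete those codewords.

We retain the letter $J$ for the new codebook size, and let $\{\Upsilon_j\}$ be Bob's decoder. His average error $P_e$ is $e^{-\Omega(\sqrt n)}$. Willie's average state $\omega_{\mathscr C}$ is within $e^{-\Omega(\sqrt n)}$ of $\hat\omega_p^{\otimes N}$.

*3) Quantum code.* Apply Lemma 4 to $\psi=V^{\otimes km}\phi^{\otimes m}$, with $\eta=\psi_F$, where $F$ is the support of the state on $(W^kE)^m$. Then $\mathbf z$ is a sum of $m$ bounded i.i.d. variables of mean $I$, and $\nu$ is polynomial in $m$. Take $a=(1-\zeta)mI$ and $T=\lfloor e^{(1-2\zeta)mI}\rfloor$. By Hoeffding's inequality, (17) is $e^{-\Omega(\sqrt n)}$.

Let $L_j$ be the isometry that routes $m$ input blocks into the first $m$ active frames of codeword $j$. It fills the other active frames with copies of $\tau_{A^k}$, storing their purifications in $E_2$, and sends $|0\rangle$ elsewhere. Define

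$$
L=\frac1{\sqrt J}\sum_j|j\rangle_{E_1}\otimes L_j,\qquad U_1=\sum_j\sqrt{\Upsilon_j}\otimes|j\rangle_{\hat J},
$$

$$
L'=\frac1{\sqrt J}\sum_j|j\rangle_{E_1}|j\rangle_{\hat J}\otimes V^{\otimes n}L_j .
$$

The map $L'$ describes the ideal situation in which Bob is told $j$. On the input $\phi^{\otimes m}$, the map $L_j$ produces exactly the channel input of codeword $j$. By (18) and $\sqrt{\Upsilon_j}\ge\Upsilon_j$,

$$
\mathbb E\|(U_1V^{\otimes n}L-L')\mathbf X\phi^{\otimes m}\|^2=\|(U_1V^{\otimes n}L-L')\phi^{\otimes m}\|^2\le2P_e .\tag{25}
$$

Fix a realization of $\mathbf X$ for which the errors in both (17) and (25) are $e^{-\Omega(\sqrt n)}$.

Bob first applies $U_1$. Controlled on $\hat J$, he then selects the $km$ outputs that carry the blocks and applies the isometry of Lemma 4. Each branch of $L'\mathbf X\phi^{\otimes m}$ is, up to reordering of systems, $\mathbf X\psi$ tensored with a unit vector. By the triangle inequality, Bob's operation maps $V^{\otimes n}L\mathbf X\phi^{\otimes m}$ to within $e^{-\Omega(\sqrt n)}$ of a vector $\Phi_{R\hat M}\otimes\theta$.

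*4) Covertness and rate.* In branch $j$ of $\theta$, Willie has exactly the output of codeword $j$. The branches are orthogonal on $E_1$, so $\theta_{W^n}=\omega_{\mathscr C}$. By (24) and the continuity estimate in the proof of Lemma 5, the divergence of $\theta_{W^n}$ from $\omega_0^{\otimes n}$ converges to a number below $\delta$.

Lemma 5 now gives $\delta$-covert quantum codes with vanishing error and log-dimension at least

$$
(1-o(1))(1-\zeta)(1-2\zeta)\,I\sqrt{2n\delta}/b .
$$

Let $\zeta\to0$ and $b\downarrow\|\Delta(\tau)\|_{\omega_0}$. This shows that $C_{\rm Q}$ is at least the supremum in (7).

### C. Converse Proof

Denote that supremum by $C$, and assume $C<\infty$. Fix $\delta$, and take entanglement-generation codes with $\varepsilon_n\to0$. It suffices to consider a subsequence on which $\log T\to\infty$.

Let $\tau^y$ be the channel input conditioned on $\mathbf y=y$. By (21),

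$$
\sum_yp(y)[D_B(\tau^y)-D_W(\tau^y)]=I(\mathbf y;B^n)+D_B(\tau)-I(\mathbf y;W^n)-D_W(\tau)\ge I(R\rangle B^n)-\delta .
$$

This is positive for some code in the sequence. Hence some block input has $D_B>D_W$. Fix a tensor power $\rho^*$ of that input for which $D_B(\rho^*)-D_W(\rho^*)>\delta$.

For all large $n$, the state $\tau_{RA^n}\otimes\rho^*$ is admissible. It has the same coherent information as $\tau$, and its $\Delta$ differs from $\Delta(\tau)$ by a fixed operator. By (21) and (22),

$$
(1-2\varepsilon_n)\log T-\log2\le\frac C{\sqrt2}\big(\|\Delta(\tau)\|_{\omega_0}+O(1)\big)\le(C+o(1))\sqrt{n\delta}.
$$

Thus $C_{\rm EG}\le C\le C_{\rm Q}\le C_{\rm EG}$. ∎

## V. Proof of Theorem 2 (Single-Letter Throughput)

### A. Analytic Tools

When $n\Gamma$ is close to order $\sqrt n$, ordinary fluctuations are as large as the throughput. We therefore need a nearly optimal input with small variance.

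We use two results from real geometry. The real field with exponentiation is o-minimal [22]. A function on $(0,1)$ that is definable in an o-minimal structure is monotone on some interval $(0,r_0)$ [23, Ch. 3].

**Lemma 8.** *Suppose that $\Gamma\not\equiv0$. There is $c>0$ such that, as $r\to0$, one can choose states $\rho$ feasible in (9) with*

$$
G(\rho)\ge(1-o(1))\Gamma(r)\ge cr,\qquad\mathbb E\mathbf z^2\le\frac{G(\rho)^2}{c\,r^2\log^2r}.\tag{26}
$$

*Here $\mathbf z$ is the outcome of measuring $\log\omega_0-\log\mathcal N(\rho)$ in $V\rho V^\dagger$.*

*Proof.* Concavity gives $\Gamma(r)=\Omega(r)$. For $s\in(0,\frac12]\cup\{1\}$, let $\rho'$ attain $\Gamma(r/s)$, and put $\rho=(1-s)|0\rangle\langle0|+s\rho'$. This state is feasible, and $G(\rho)\ge s\Gamma(r/s)$.

We first show that $\mathbb E\mathbf z^2=O(\sqrt s)$. Write $\sigma_0=\sum_i\lambda_i|e_i\rangle\langle e_i|$ over a full basis, and $\sigma=\mathcal N(\rho)=\sum_j\mu_j|f_j\rangle\langle f_j|$ with $\mu_j>0$.

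For $s\le\frac12$, the Schmidt decomposition of $V|0\rangle$ shows that the second moment in this state is

$$
\sum_{i,j}|\langle e_i|f_j\rangle|^2\lambda_i\log^2\frac{\lambda_i}{\mu_j}
\le\sum_{i,j}|\langle e_i|f_j\rangle|^2\frac{(\lambda_i-\mu_j)^2}{\mu_j}
=\operatorname{Tr}\sigma_0^2\sigma^{-1}-1\le\frac s{1-s}.
$$

We used $|\log(x/y)|\le|x-y|/\sqrt{xy}$ and $\sigma\ge(1-s)\sigma_0$. For $s=1$, this contribution is absent.

Put $x_j=s\langle f_j|\mathcal N(\rho')|f_j\rangle$. Then $x_j\le\mu_j\le1$ and $\sum_jx_j=s$. Since $x\log^2x\le3\sqrt x$ on $[0,1]$, the contribution of $s\rho'$ is at most

$$
2s\|\log\omega_0\|_\infty^2+2\sum_jx_j\log^2x_j\le O(s)+6\sqrt{s\dim B}.
$$

It remains to choose $s$. Eigenvalues are semialgebraic functions of a Hermitian matrix, and the constraint in (9) is semialgebraic. So $\Gamma(r)/(r\log^2r)$ is definable in the real exponential field, and it is monotone near zero.

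If it is nonincreasing in $r$, then $\Gamma(r)=\Omega(r\log^2r)$, and $s=1$ gives (26). If it is nondecreasing, take $s=(\log r)^{-4}$. Then

$$
s\Gamma(r/s)\ge\Gamma(r)\frac{\log^2(r/s)}{\log^2r}=(1-o(1))\Gamma(r),
$$

and $\mathbb E\mathbf z^2=O(\log^{-2}r)$. This also gives (26). ∎

### B. Achievability Proof

If $\Gamma\equiv0$, take $T=1$. Otherwise, fix $\zeta\in(0,\frac12)$, set $r=(1-\zeta)\sqrt{2\delta/n}$, and let $\phi_{SA}$ purify the state $\rho$ of Lemma 8.

Apply Lemma 4 to $(V\phi)^{\otimes n}$, with $F=W^n$ and $\eta=\omega_0^{\otimes n}$. The measured variable is a sum of $n$ independent copies of $\mathbf z$. Each has mean $G(\rho)$ and is at least $-c_0$, where $c_0=1+\|\log\omega_0\|_\infty$. The one-sided Bernstein inequality [24, Ch. 2] states that

$$
\Pr\Big(\sum_i\mathbf z_i<nG(\rho)-u\Big)\le\exp\Big(-\frac{u^2}{2n\,\mathbb E\mathbf z^2+2c_0u/3}\Big).
$$

For $u=\zeta nG(\rho)$, this is $e^{-\Omega(\log^2n)}$ by (26).

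Take $a=(1-\zeta)nG(\rho)$ and $T=\lfloor e^{(1-2\zeta)nG(\rho)}\rfloor$. We have $nG(\rho)=\Omega(\sqrt n)$ and $\nu\le(n+1)^{\dim W}$, so (17) is $o(n^{-2})$. Fix a realization of $\mathbf X$ that meets this bound.

The target state is $\theta_{W^n}=\mathcal N^c(\rho)^{\otimes n}$. By (3), its divergence is at most $(1-\zeta)^2\delta+o(1)$. Lemma 5, applied to $\varphi=\mathbf X\phi^{\otimes n}$, gives isometric $\delta$-covert quantum codes with vanishing error. Their log-dimension is at least

$$
(1-o(1))(1-\zeta)(1-2\zeta)\,n\Gamma\big(\sqrt{2\delta/n}\big).
$$

A diagonal argument lets $\zeta\to0$.

### C. Converse Proof

Let $\bar\rho=\frac1n\sum_i\tau_{A_i}$. Subadditivity and concavity of entropy, followed by (22), give

$$
H(B^n)+\operatorname{Tr}[\tau_{W^n}\log\omega_0^{\otimes n}]\le nG(\bar\rho)\le(1+o(1))\,n\Gamma\big(\sqrt{2\delta/n}\big).\tag{27}
$$

The left-hand side equals $I_c(\tau)-D_W(\tau)$, which is at least $I_c(\tau)-\delta$.

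For an isometric encoder, $I(R\rangle B^n)=I_c(\tau)$. For an arbitrary encoder over a more capable channel, (21) gives

$$
I(R\rangle B^n)\le I_c(\tau)-\sum_yp(y)I_c(\tau^y)\le I_c(\tau).
$$

In either case,

$$
(1-2\varepsilon_n)\log T\le(1+o(1))\,n\Gamma\big(\sqrt{2\delta/n}\big)+\delta+\log2 .\qquad∎
$$

## VI. Proof of Theorem 3 (Regular Channels)

### A. Analytic Tools

The following bound holds for entangled inputs, and it limits what Alice gains by discarding a system. The proof adapts Bonami's fourth-moment induction [25] and Gross's differentiation argument [26]. Related quantum inequalities appear in [27].

**Lemma 9.** *There is a constant $c_1$, depending only on the channel, such that for all $n$ and all states $\rho$ on $A^n$,*

$$
D_W(\rho)\le c_1\sum_i\operatorname{Tr}P\rho_{A_i}.\tag{28}
$$

*Proof.* Regard vectors in $B\otimes W$ as matrices with rows indexed by $W$. Extend $|0\rangle$ to an orthonormal basis, and put $Y_a=\omega_0^{-1/4}V|a\rangle$. Then $Y_0Y_0^\dagger=\omega_0^{1/2}$, and

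$$
\operatorname{Tr}[Y_0Y_0^\dagger Y_aY_0^\dagger]=\operatorname{Tr}\mathcal N^c(|a\rangle\langle0|)=\langle0|a\rangle .
$$

For matrices $F_a$ of a common size, let $f=\|F_0\|_4$ and $g^2=\sum_{a\ge1}\|F_a\|_4^2$. Expand the fourth power below. By the last identity, the terms with exactly one nonzero index vanish. Hölder's inequality bounds the remaining terms, so for $0<t\le1$,

$$
\Big\|Y_0\otimes F_0+t\sum_{a\ge1}Y_a\otimes F_a\Big\|_4^4\le f^4+c'\,t^2(f^2g^2+fg^3+g^4),
$$

where $c'$ depends only on the channel. Since $2fg^3\le f^2g^2+g^4$, we can fix $t\in(0,1)$ so that the right-hand side is always at most $(f^2+g^2)^2$.

Write $\psi=\sum_a|a\rangle\otimes\psi_a$, and take $F_a=(\omega_0^{-1/4}Vt^P)^{\otimes(n-1)}\psi_a$. Induction on $n$ gives

$$
\|(\omega_0^{-1/4}Vt^P)^{\otimes n}\psi\|_4\le\|\psi\|.\tag{29}
$$

For a unit vector $\psi$, define $Z(w)=(\omega_0^{-w/4}Vt^{wP})^{\otimes n}\psi$ on the strip $0\le\operatorname{Re}w\le1$. Imaginary powers are unitary. So for real $y$, we have $\|Z(iy)\|_2=1$, and $\|Z(1+iy)\|_4\le1$ by (29).

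The three-lines theorem for Schatten norms [28, Th. 2] states that a bounded holomorphic matrix function with these boundary bounds satisfies

$$
\|Z(s)\|_{p(s)}\le1,\qquad\frac1{p(s)}=\frac12-\frac s4,\quad0\le s\le1 .
$$

Equality holds at $s=0$, so the right derivative of $\log\|Z(s)\|_{p(s)}$ there is nonpositive.

Let $\tau_{W^n}=Z(0)Z(0)^\dagger$ be Willie's output. Varying $Z$ contributes $-\frac14\operatorname{Tr}[\tau_{W^n}\log\omega_0^{\otimes n}]+(\log t)\sum_i\operatorname{Tr}P\psi_{A_i}$ to this derivative. Varying $p$ contributes $-\frac14H(\tau_{W^n})$. Hence

$$
\tfrac14D_W(\psi)+(\log t)\sum_i\operatorname{Tr}P\psi_{A_i}\le0 .
$$

This is (28) for pure states, with $c_1=4\log(1/t)$. Convexity extends it to mixed states. ∎

### B. Evaluation of the Convex Program

By regularity, compactness and (13), every state feasible in (9) has $\operatorname{Tr}P\rho=O(r)$.

For lower bounds, take a state $\xi=P\xi P$ and a vector $v$ attaining $q(\xi)$. Let $u_\alpha$ be the normalization of $|0\rangle+\alpha v$, and put

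$$
\rho_\alpha=(1-\alpha)|u_\alpha\rangle\langle u_\alpha|+\alpha\xi=|0\rangle\langle0|+\alpha\Theta(\xi,v)+O(\alpha^2).\tag{30}
$$

This state is feasible for some $\alpha=(1-o(1))\,r/q(\xi)$.

*1) The case $\Lambda=0$.* By (11), (13) and $K=PKP$, we have $\Gamma(r)\le rC_{\rm iso}/\sqrt2$. On the other hand, (3) applied on $\operatorname{supp}\sigma_0$ gives $D_B(\rho_\alpha)=O(\alpha^2)$. So $G(\rho_\alpha)=\alpha\operatorname{Tr}K\xi+O(\alpha^2)$, and

$$
\Gamma(r)=(1-o(1))\,rC_{\rm iso}/\sqrt2 .\tag{31}
$$

*2) The case $\Lambda\ne0$.* The positive definite operator $\sigma=(1-r)\sigma_0+r\Pi^\perp/\dim B$ has trace at most one. Hence $H(\mathcal N(\rho))\le-\operatorname{Tr}[\mathcal N(\rho)\log\sigma]$. For feasible $\rho$, this gives

$$
G(\rho)\le\operatorname{Tr}K\rho-\log(1-r)+(\operatorname{Tr}\Lambda\rho)\log\frac{\dim B}r=(\operatorname{Tr}\Lambda P\rho P)\log\frac1r+O(r).
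$$

For the lower bound, apply first-order perturbation theory to $\mathcal N(\rho_\alpha)$. The positive eigenvalues of $\sigma_0$ move by $O(\alpha)$, which changes their entropy contribution by $O(\alpha)$. The other eigenvalues are each $O(\alpha)$, and their sum is

$$
\alpha\operatorname{Tr}[\Pi^\perp\mathcal N(\Theta(\xi,v))]+O(\alpha^2)=\alpha\operatorname{Tr}\Lambda\xi+O(\alpha^2).
$$

The linear term in (8) also changes by $O(\alpha)$. Thus $G(\rho_\alpha)\ge(\operatorname{Tr}\Lambda\xi)\,\alpha\log(1/\alpha)-O(\alpha)$. With (13), the two bounds give

$$
\Gamma(r)=(1+o(1))\,r\log\frac1r\cdot\max_\xi\frac{\operatorname{Tr}\Lambda\xi}{q(\xi)}.\tag{32}
$$

Substitute $r=\sqrt{2\delta/n}$ in (31) and (32). Theorem 2 then gives all the assertions on isometric encoders and more capable channels.

### C. Converse for General Encoders

Decompose $\tau_{RA^n}=\sum_jp_j\psi^j$ into pure states. Convexity of coherent information gives

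$$
I(R\rangle B^n)\le\sum_jp_j\Big(H(B^n)_{\psi^j}+\operatorname{Tr}[\psi^j_{W^n}\log\omega_0^{\otimes n}]+D_W(\psi^j)\Big).
$$

By concavity of entropy, (27) and Lemma 9, the right-hand side is at most $nG(\bar\rho)+c_1n\operatorname{Tr}P\bar\rho$. Regularity and (22) give $\operatorname{Tr}P\bar\rho=O(n^{-1/2})$. Hence every encoder satisfies

$$
(1-2\varepsilon_n)\log T\le(1+o(1))\,n\Gamma\big(\sqrt{2\delta/n}\big)+O(\sqrt n).\tag{33}
$$

In case (a), this shows that $C_{\rm EG}<\infty$. In case (b), the last term is negligible against $\sqrt n\log n$, which completes the proof. ∎

## VII. Summary and Discussion

### A. Summary

In the finite-dimensional keyless model of [1], covert quantum communication and covert entanglement generation have the same capacity, given by (7). For isometric encoders, and for all encoders over more capable channels, the program (9) determines the leading-order throughput. The growth can be bounded, of order $\sqrt n$, $\sqrt n\log n$ or $n^{1-2^{-d}}\log n$, or linear.

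Formula (1) misses two effects. Coherence with the innocent state can reduce Willie's signal, and a system discarded by Alice can hide the positions of a stronger code.

### B. Future Directions

We do not know a single-letter form of (7) that is valid for all channels. The second example shows that (14) is not such a form, even for regular qubit channels. If a channel is neither regular nor more capable and $C_{\rm EG}=\infty$, our results do not determine the growth rate for general encoders. Fixed nonzero error, and a warden who holds only part of the environment, are not treated here.

## References

[1] O. Kimelfeld, B. A. Bash, and U. Pereg, "Covert entanglement generation and secrecy," arXiv:2503.21002 (revised, keyless version).

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

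[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] M. S. Bullock et al., "Fundamental limits of covert communication over classical-quantum channels," arXiv:1601.06826.

[6] L. Wang, "Optimal throughput for covert communication over a classical-quantum channel," arXiv:1603.05823.

[7] H. ZivariFard, X. Wang, and A. Ashikhmin, "From classical to quantum channels: Achieving positive covert rates," arXiv:2609.36162.

[8] E. Zlotnick, B. A. Bash, and U. Pereg, "Entanglement-assisted covert communication via qubit depolarizing channels," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[9] E. J. D. Anderson, M. S. Bullock, F. Rozpędek, and B. A. Bash, "Achievability of covert quantum communication," arXiv:2501.13103.

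[10] E. J. D. Anderson et al., "Covert entanglement generation over bosonic channels," arXiv:2506.09474.

[11] D. Ding, D. S. Pavlichin, and M. M. Wilde, "Quantum channel capacities per unit cost," arXiv:1705.08878.

[12] V. Siddhu, "Entropic singularities give rise to quantum transmission," *Nat. Commun.*, vol. 12, 5750, 2021.

[13] S. Singh and N. Datta, "Detecting positive quantum capacities of quantum channels," *npj Quantum Inf.*, vol. 8, 50, 2022.

[14] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge Univ. Press, 2017.

[15] S. Watanabe, "Private and quantum capacities of more capable and less noisy quantum channels," *Phys. Rev. A*, vol. 85, 012326, 2012.

[16] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

[17] P. Hayden, P. W. Shor, and A. Winter, "Random quantum codes from Gaussian ensembles and an uncertainty relation," *Open Syst. Inf. Dyn.*, vol. 15, 2008.

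[18] F. Dupuis, M. Berta, J. Wullschleger, and R. Renner, "One-shot decoupling," *Commun. Math. Phys.*, vol. 328, 2014.

[19] H. Barnum, E. Knill, and M. A. Nielsen, "On quantum fidelities and channel capacities," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[20] M. Hayashi, "Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding," *Phys. Rev. A*, vol. 76, 062301, 2007.

[21] M. Hayashi, *Quantum Information: An Introduction*. Springer, 2006.

[22] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[23] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

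[25] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

[26] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[27] K. Temme, F. Pastawski, and M. J. Kastoryano, "Hypercontractivity of quasi-free quantum semigroups," *J. Phys. A*, vol. 47, 405303, 2014.

[28] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.*, vol. 54, 122202, 2013.
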